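# Near-Optimal Roughness Tolerance for Random Reshuffling in the Noise-Dominated Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random reshuffling (RR) on a smooth nonconvex finite sum $f$ on $\mathbb R^d$ that is uniformly within $\nu$ of a better behaved function $F$. The goal is an $\varepsilon$-stationary point of $F$, and we ask how large $\nu$ may be. We work in a noise-dominated regime: the gradient noise has size $\sigma$ and is nearly isotropic, the number $n$ of components is polynomially large, and $\varepsilon$ is polynomially smaller than $\sigma/\sqrt n$. In this regime, RR tolerates as much roughness as *any* algorithm with polynomially many queries, up to logarithmic factors. With a constant step size and a computable stopping test, it succeeds with high probability for $\nu\lesssim\varepsilon^2/(\ell\sqrt d)$ if $\nabla F$ is $\ell$-Lipschitz, and for $\nu\lesssim\varepsilon^{3/2}/\sqrt{\rho d}$ if $\nabla^2F$ is $\rho$-Lipschitz. Under stronger polynomial conditions, occasionally cutting an epoch short yields a second-order stationary point for $\nu$ of order $\varepsilon^{3/2}/(\sqrt\rho\,d)$, up to logarithms. No noise is injected. We prove nearly matching lower bounds for all three thresholds. For the first task, with-replacement SGD with arbitrary adaptive batch sizes, and adaptive step sizes up to the inverse smoothness constant of the components, tolerates only $\tilde O(\varepsilon^2/(\ell d))$.

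## 1 Introduction

We consider the finite-sum problem
$$
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x)\tag{1.1}
$$
when $f$ is *rough*. That is, $f$ is a benign landscape $F$ plus a perturbation of small height, which may create many plateaus and spurious local minima. The algorithm sees only the $f_i$.

**Assumptions.** We use two conditions.

**Assumption 1.1.** Every $\nabla f_i$ is $L$-Lipschitz. There is a function $F$, bounded below and with $L$-Lipschitz gradient, such that $r:=f-F$ satisfies $\sup_x|r(x)|\le\nu$.

**Assumption 1.2.** For every $x$, the vectors $u_i(x):=\nabla f_i(x)-\nabla f(x)$ satisfy
$$
\frac1n\sum_i\|u_i(x)\|^4\le\sigma^4,\qquad \Sigma(x):=\frac1n\sum_iu_i(x)u_i(x)^\top\succeq\frac{\sigma^2}{D}I .
$$

Taking traces gives $D\ge d$. We call the noise *nearly isotropic* if $D=O(d)$. We study three tasks, each with a natural length scale $R$.

- **(P1)** $\nabla F$ is $\ell$-Lipschitz with $\ell\le L$. Find $x$ with $\|\nabla F(x)\|\le\varepsilon$. Here $R:=\varepsilon/\ell$.
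- **(P2)** $\nabla^2F$ is $\rho$-Lipschitz with $\rho\varepsilon\le L^2$. Find $x$ with $\|\nabla F(x)\|\le\varepsilon$. Here $R:=\sqrt{\varepsilon/\rho}$.
- **(P3)** As in (P2), but also require $\nabla^2F(x)\succeq-\sqrt{\rho\varepsilon}\,I$.

The *tolerance* of a method is the largest $\nu$ for which it solves the task on the whole class. The letters $c,C$ denote positive absolute constants. Given a failure probability $\delta\in(0,1)$ and a bound $\Delta\ge\max\{F(x_0)-\inf F,\ \varepsilon R\}$, put
$$
\kappa:=\frac{LR}{\varepsilon}\ge1,\qquad Q:=\frac{C_0\,\kappa D\Delta}{\varepsilon R\,\delta},
$$
where $C_0$ is a sufficiently large absolute constant. In (P1), $\kappa=L/\ell$.

**The random reshuffling method.** In epoch $t$, RR draws a fresh uniform permutation $\pi_t$, sets $x_t^0=x_t$, and computes
$$
x_t^i=x_t^{i-1}-\alpha\nabla f_{\pi_t^i}(x_t^{i-1}),\quad i=1,\dots,n,\qquad x_{t+1}=x_t^n .
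$$
Thus $x_{t+1}=x_t-\alpha n g_t$, where $g_t:=\frac1n\sum_i\nabla f_{\pi^i_t}(x_t^{i-1})$ is the accumulated gradient.

**Motivations.** Yu and Li [1] prove that $g_t$ concentrates around $\nabla f(x_t)$. They turn this into a stopping test which certifies, for a single run, that $\nabla f$ is small. On a rough landscape such a certificate says little, because any spurious stationary point passes it. The general bound $\|\nabla r\|^2\le8L\nu$ transfers it to $F$ only when $\nu\lesssim\varepsilon^2/L$. Their experiments lead them to suspect that RR quickly reaches a benign part of the landscape. They leave this behavior, and the complexity of avoiding saddle points, for later study.

This raises a question about the quality of the returned point. How much roughness can a single run of RR ignore, and could a specially designed algorithm ignore more?

### 1.1 Our Results

**Near-optimal tolerance.** Suppose that the noise is nearly isotropic and that $\kappa$, $n$, $\sigma/\varepsilon$, $\Delta/(\varepsilon R)$ and $1/\delta$ are at most polynomial in $d$. In the noise-dominated regime specified below, we obtain the following, up to constants.

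| Task | RR succeeds for $\nu$ up to | Every polynomial-query algorithm fails at |
|---|---|---|
| (P1) | $\varepsilon^2/(\ell\sqrt d)$ | $\varepsilon^2\sqrt{\log d}/(\ell\sqrt d)$ |
| (P2) | $\varepsilon^{3/2}/\sqrt{\rho d}$ | $\varepsilon^{3/2}\sqrt{\log d}/\sqrt{\rho d}$ |
| (P3) | $\varepsilon^{3/2}/(\sqrt\rho\,d\log^4d)$ | $\varepsilon^{3/2}\log d/(\sqrt\rho\,d)$ |

For (P1) and (P2), the regime is $n\gtrsim\kappa^2D$ and $\sigma\gtrsim\kappa^3(\log Q)^2\sqrt n\,\varepsilon$. The method is unmodified RR with a stopping test (Theorem 3.3). In (P1) it uses $O(\sqrt n\,\sigma\ell\Delta\varepsilon^{-3})$ gradients. This is the familiar leading term for RR, with $\ell$ in place of $L$.

For (P3), $n$ and $\sigma/(\sqrt n\,\varepsilon)$ must exceed fixed powers of $Q$, and some epochs are cut short (Theorem 4.4). The lower bounds hold inside these same regimes (Theorem 5.1).

**The sampling rule matters.** For (P1), with-replacement SGD tolerates at most $O(\varepsilon^2\log^2d/(\ell d))$ in polynomial time. This holds for all adaptive step sizes up to $1/L$, all batch sizes, and any output computed from the run (Theorem 5.2). Reshuffling therefore gains a factor of at least $\sqrt d$, up to logarithms.

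**Main idea.** Within an epoch, the iterate wanders a distance of order $\alpha\sqrt n\,\sigma$ and then nearly returns, because $\sum_iu_i=0$. The analysis in [1] treats this excursion as an error. We instead center the concentration bound at the gradient averaged over the excursion. A discrete integration by parts shows that this average removes roughness at the optimal rate.

### 1.2 Prior Arts

**Guarantees for RR.** The complexity $O(n\varepsilon^{-2}+\sqrt n\,\varepsilon^{-3})$ is proved in expectation in [2, 3] and, up to logarithms, with high probability in [1]. Recent work shows that RR dominates SGD on smooth convex problems [4], sharpens strongly convex rates [5], compares expected update operators [6], and proves asymptotic saddle avoidance [7]. An earlier version of [1] analyzed saddle escape with injected perturbations. These results concern stationarity or optimality for $f$ itself.

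**Rough objectives.** Approximately convex optimization is studied in [8, 9, 10]. For nonconvex $F$, Zhang, Liang and Charikar [11] analyze Langevin dynamics. The closest work is by Jin, Liu, Ge and Jordan [12]. They solve (P3) for $\nu\lesssim\varepsilon^{3/2}/(\sqrt\rho\,d)$ by explicit Gaussian smoothing, and prove a nearly matching lower bound for function-value queries. In their normalization, the tolerance obtained in [11] is $\varepsilon^2/d^8$.

The threshold for (P3) is thus due to [12], whose algorithm needs neither smoothness of $f$ nor our noise conditions. Our contribution is that reshuffling reaches this threshold and its first-order analogues using only the noise in the data. Our lower bound for general algorithms adapts the hidden-direction idea of [10, 12] to smooth finite sums.

**Noise as smoothing.** The view that gradient noise smooths a loss appears in [13], and for injected anticorrelated noise in [14]. Taylor expansions of the implicit regularizer of RR are given in [15, 16]. Rajput et al. [17] use the within-epoch excursion to prove lower bounds for RR. These works do not determine a tolerance.

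## 2 Concentration Around the Smoothed Gradient

Assumptions 1.1 and 1.2 hold throughout Sections 2–4. Put
$$
s:=\alpha\sqrt n\,\sigma,\qquad\theta:=\alpha nL,
$$
and assume $\theta\le1/2$. For $p\in[0,1]$, let $b_1,\dots,b_n$ be independent Bernoulli($p$) variables and set
$$
W_p(x):=\alpha\sum_ib_iu_i(x)=\alpha\sum_i(b_i-p)u_i(x).
$$
Let $W(x)$ be $W_p(x)$ with $p$ uniform on $[0,1]$. The *smoothed gradient* is
$$
G(x):=\mathbb E\,\nabla f(x-W(x)).
$$

We have $\mathbb EW=0$ and $\mathbb E\|W\|^2\le s^2/6$, so $\|G-\nabla f\|\le Ls/2$. Centering does not increase a mean square, so $\sum_i\|u_i(x)-u_i(y)\|^2\le nL^2\|x-y\|^2$. Using the same $b_i$ at both points gives
$$
\mathbb E\|W(x)-W(y)\|\le\theta\|x-y\|.\tag{2.1}
$$
In particular, $G$ is $2L$-Lipschitz.

Write $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. For $q\ge2$ and martingale differences $X_k$ in $\mathbb R^d$, we use the known inequality
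$$
\Big\|\sum_kX_k\Big\|_q^2\le(q-1)\sum_k\|X_k\|_q^2;\tag{2.2}
$$
see [18, Section 4]. Applied conditionally on $p$, it gives $\|W\|_q\le\sqrt q\,s$.

**Lemma 2.1 (one epoch).** Consider an epoch started at $x$, with permutation $\pi$, inner iterates $x^m$ and accumulated gradient $g$. Let $S_m=\sum_{i\le m}u_{\pi^i}(x)$ and $a=\frac\alpha n\sum_{m<n}\|S_m\|$. Then $\mathbb Ea\le s$, $\|a\|_q\le2\sqrt q\,s$ for $q\ge2$, and
$$
\max_m\|x^m-(x-\alpha S_m)\|\le2\big(\alpha n\|\nabla f(x)\|+\theta a\big).\tag{2.3}
$$
Moreover, there is a random vector $\xi$ with $\mathbb E\xi=0$ and $\|\xi\|_q\le4\sqrt q\,Ls$ such that
$$
\|g-G(x)-\xi\|\le2\theta\|G(x)\|+\theta L(s+2a)+Ls/\sqrt n.\tag{2.4}
$$

*Proof.* With $p$ uniform, the size of $\{i:b_i=1\}$ is uniform on $\{0,\dots,n\}$. Given its size, the set is uniform. Hence $W(x)$ has the law of $\alpha S_m$ for an independent uniform $m\in\{0,\dots,n\}$. This is the representation behind Owen's formula for the Shapley value [19]. Jensen's inequality now gives $\mathbb Ea^q\le2\,\mathbb E\|W\|^q$ for $q\ge1$, and both bounds on $a$ follow.

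Let $E$ be the left side of (2.3). We have
$$
x^m-(x-\alpha S_m)=-\alpha m\nabla f(x)-\alpha\sum_{i\le m}\big(\nabla f_{\pi^i}(x^{i-1})-\nabla f_{\pi^i}(x)\big)
$$
and $\|x^{i-1}-x\|\le\alpha\|S_{i-1}\|+E$. Therefore $E\le\alpha n\|\nabla f(x)\|+\theta(a+E)$, which proves (2.3).

Define $\hat g=\frac1n\sum_i\nabla f_{\pi^i}(x-\alpha S_{i-1})$ and $\xi=\hat g-\mathbb E\hat g$. Since $\|\hat g-\nabla f(x)\|\le La$, the bound on $\xi$ holds. By (2.3),
$$
\|g-\hat g\|\le2\theta(\|\nabla f(x)\|+La)\le2\theta\|G(x)\|+\theta L(s+2a).
$$

To compute $\mathbb E\hat g$, generate $\pi$ by sorting independent uniform labels. Given that index $j$ has label $p$, the other indices precede it independently, each with probability $p$. Thus
$$
\mathbb E\hat g=\frac1n\sum_j\mathbb E\,\nabla f_j\big(x-W(x)+\alpha b_ju_j(x)\big).
$$
This is within $\alpha L\sigma=Ls/\sqrt n$ of $G(x)$, which proves (2.4). ∎

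**Theorem 2.2 (concentration of accumulated gradients).** Run $K$ epochs from any point, and let $q\ge2$. With probability at least $1-e^{-q}$, for all $k\le K$,
$$
\Big\|\sum_{t<k}\big(g_t-G(x_t)\big)\Big\|\le2\theta\sum_{t<k}\|G(x_t)\|+22KLs\Big(\frac q{\sqrt K}+\theta\sqrt q+\frac1{\sqrt n}\Big).
$$

*Proof.* Apply Lemma 2.1 to each epoch, conditionally on the past. The vectors $\xi_t$ are martingale differences. By (2.2) and Doob's inequality, $\max_k\|\sum_{t<k}\xi_t\|$ has $L^q$ norm at most $8q\sqrt KLs$. The sum over $t<K$ of the last two terms of (2.4) has $L^q$ norm at most $KLs(5\theta\sqrt q+n^{-1/2})$. Add these two random variables. By Markov's inequality, the sum exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$. ∎

Fix a precision $\eta\in(0,1/100]$. A *block* consists of $K:=\lfloor\eta/(10\theta)\rfloor$ epochs, and we write $\tau:=\alpha nK$. A block from $y$ to $y^+$ has average accumulated gradient
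$$
\bar g:=\frac1K\sum_tg_t=\frac{y-y^+}{\tau}.
$$
We call the block *accurate* if
$$
\|\bar g-G(y)\|\le\eta(\|G(y)\|+\varepsilon).\tag{2.5}
$$

**Corollary 2.3 (blocks are accurate).** Let $q\ge2$ and $s\le R$, and suppose that
$$
n\ge C\kappa^2\eta^{-2},\qquad\sigma\ge C\kappa^3q^2\eta^{-3}\sqrt n\,\varepsilon.\tag{2.6}
$$
Then $\eta/(20L)\le\tau\le\eta/(10L)$. Conditionally on the past, each block is accurate with probability at least $1-e^{-q}$.

*Proof.* We have $Ls\le\kappa\varepsilon$ and $\theta=Ls\sqrt n/\sigma\le\eta^3/(C\kappa^2q^2)$. Hence $K\ge\eta/(20\theta)\ge C\kappa^2q^2/(20\eta^2)$, and the bounds on $\tau$ follow. Also $\theta\le1/K$. For large $C$, the last term in Theorem 2.2 is therefore at most $K\eta\varepsilon/5$.

Work on the event of that theorem, and put $\Gamma=\|G(y)\|+\varepsilon$. We show by induction that $\|x_k-y\|\le2\tau\Gamma$. If this holds for all $t<k$, then
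$$
\|G(x_t)-G(y)\|\le4L\tau\Gamma\le0.4\,\eta\Gamma,\qquad2\theta\|G(x_t)\|\le4\theta\Gamma\le0.4\,\eta\Gamma.
$$
Consequently $\|\sum_{t<k}(g_t-G(y))\|\le K\eta\Gamma$. This gives $\|x_k-y\|\le2\tau\Gamma$ and closes the induction. At $k=K$ it gives (2.5). ∎

## 3 Stopping Criterion and First-Order Guarantee

We first bound the effect of the perturbation on $G$. The leading term depends on the height of $r$ and not on its slope.

**Lemma 3.1 (reshuffling removes roughness).** For every $x$,
$$
\|\mathbb E\,\nabla r(x-W(x))\|\le\frac{4\nu\sqrt D}{s}+Ls\sqrt{D/n}.
$$

*Proof.* Fix $p\in(0,1)$, write $u_i=u_i(x)$, and let $v_p=\mathbb E\nabla r(x-W_p)$. Put
$$
y_i=x-\alpha\sum_{k\ne i}b_ku_k,\qquad m_i=\mathbb E[r(y_i-\alpha u_i)-r(y_i)].
$$
Since $b_i$ is independent of $y_i$, we have $\mathbb E[(b_i-p)\,r(x-W_p)]=p(1-p)m_i$. The variables $(b_i-p)/\sqrt{p(1-p)}$ are orthonormal, so Bessel's inequality gives
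$$
p(1-p)\sum_im_i^2\le\nu^2.
$$

The point $x-W_p$ is an endpoint of the segment from $y_i$ to $y_i-\alpha u_i$, and $\nabla r$ is $2L$-Lipschitz. Expanding at that endpoint and taking expectations gives
$$
|m_i+\alpha\langle v_p,u_i\rangle|\le L\alpha^2\|u_i\|^2.
$$
Assumption 1.2 and the triangle inequality in $\mathbb R^n$ now yield
$$
\frac{s\|v_p\|}{\sqrt D}\le\alpha\Big(\sum_i\langle v_p,u_i\rangle^2\Big)^{1/2}\le\frac\nu{\sqrt{p(1-p)}}+\frac{Ls^2}{\sqrt n}.
$$
Integrate over $p$, using $\int_0^1(p(1-p))^{-1/2}dp<4$. ∎

Since $\mathbb EW=0$ and $\mathbb E\|W\|^2\le s^2/6$, we conclude that
$$
\|G(x)-\nabla F(x)\|\le\frac{4\nu\sqrt D}s+Ls\sqrt{\frac Dn}+\begin{cases}\ell s/2&\text{in (P1)},\\ \rho s^2/12&\text{in (P2), (P3)}.\end{cases}\tag{3.1}
$$

The stopping test below is that of [1], applied to a block instead of a single epoch. It uses no additional gradients.

> **Algorithm 1 (RR with a block stopping test).** Start at $y=x_0$ and repeat:
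> 1. Run one block of RR from $y$, ending at $y^+$.
> 2. If $\|y-y^+\|\le\tau\varepsilon/2$, return $y$. Otherwise set $y\leftarrow y^+$.

**Lemma 3.2 (strict descent before stopping).** Suppose that $\|G-\nabla F\|\le\varepsilon/100$ everywhere and that the block from $y$ is accurate. If the test is triggered, then $\|\nabla F(y)\|\le\varepsilon$. Otherwise $F(y^+)\le F(y)-\tau\varepsilon^2/7$.

*Proof.* Let $\Gamma=\|\nabla F(y)\|$. By (2.5), $\|\bar g-\nabla F(y)\|\le(\Gamma+\varepsilon)/20$. If $\|\bar g\|\le\varepsilon/2$, this gives $\Gamma\le11\varepsilon/19$. Otherwise it gives $\Gamma>3\varepsilon/7$, and hence $\|\bar g-\nabla F(y)\|\le\Gamma/6$. Since $L\tau\le10^{-3}$,
$$
F(y^+)-F(y)\le-\tfrac56\tau\Gamma^2+\tfrac{L\tau^2}2\big(\tfrac76\Gamma\big)^2\le-\tfrac45\tau\Gamma^2\le-\tfrac17\tau\varepsilon^2.\qquad\blacksquare
$$

**Theorem 3.3 (first-order tolerance of RR).** Consider (P1) or (P2) under Assumptions 1.1 and 1.2. Suppose that
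$$
\nu\le\frac{c\,\varepsilon R}{\sqrt D},\qquad n\ge C\kappa^2D,\qquad\sigma\ge C\kappa^3(\log Q)^2\sqrt n\,\varepsilon.
$$
Run Algorithm 1 with $\alpha=R/(200\sqrt n\,\sigma)$ and $\eta=1/100$. With probability at least $1-\delta$, it returns a point $y$ with $\|\nabla F(y)\|\le\varepsilon$ after
$$
O\Big(\frac{\sqrt n\,\sigma\Delta}{R\,\varepsilon^2}\Big)
$$
stochastic gradient evaluations.

*Proof.* Here $s=R/200$. For suitable $c$ and $C$, each term in (3.1) is at most $\varepsilon/400$. Corollary 2.3 applies with $q=\log Q$.

Let $J=\lfloor7\Delta/(\tau\varepsilon^2)\rfloor+1$. Then $J\le1+14000\,\kappa\Delta/(\varepsilon R)\le\delta Q$. With probability at least $1-\delta$, the first $J$ blocks of the unstopped run are therefore all accurate. On this event one of them triggers the test, since otherwise Lemma 3.2 would decrease $F$ by more than $\Delta$. The same lemma shows that the returned point is $\varepsilon$-stationary.

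A block costs $\tau/\alpha$ gradients, and $\tau\le1/L\le\Delta/\varepsilon^2$. The total cost is at most $8\Delta/(\alpha\varepsilon^2)$. ∎

Accuracy of a block does not involve $F$. Hence the returned point is $\varepsilon$-stationary for every $F$ with the stated smoothness and closeness to $f$, simultaneously. If one such $F$ is $\mu$-strongly convex, we also obtain the global guarantee $f(y)-\inf f\le\varepsilon^2/(2\mu)+2\nu$.

## 4 Second-Order Guarantee

An unfinished epoch leaves part of the gradient noise uncancelled. We use this in place of an injected perturbation. In this section we consider (P3) and set
$$
\Lambda=13\log Q,\qquad s=\frac R{100\Lambda},\qquad\eta=Q^{-9},\qquad p_0=Q^{-6},\qquad M=\Big\lceil\frac{\Lambda R}{\varepsilon\tau}\Big\rceil.
$$
The step size is $\alpha=s/(\sqrt n\,\sigma)$. We assume
$$
\nu\le\frac{c\,\varepsilon R}{D\Lambda^4},\qquad n\ge Q^{60},\qquad\sigma\ge Q^{31}\sqrt n\,\varepsilon.\tag{4.1}
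$$
The exponents are not optimized.

> **Algorithm 2 (RR with early reshuffling).** Repeat:
> 1. Run Algorithm 1 from the current point, and call its output $y$.
> 2. Draw $m\sim\mathrm{Binomial}(n,p_0)$. Run the first $m$ inner steps of a fresh epoch from $y$, ending at $z_0$.
> 3. Run up to $M$ blocks from $z_0$, with endpoints $z_1,z_2,\dots$. At the first $j$ with $\|z_j-y\|>s$, go to step 1 from $z_j$. If there is no such $j\le M$, return $y$.

We call steps 2 and 3 a *probe*. For the analysis, measure lengths in units of $R$ and function values in units of $\varepsilon R$. Then $\varepsilon=\rho=R=1$, $L=\kappa$, $\Delta\ge1$, and $\Lambda\le\tau M\le2\Lambda$. Since $C_0$ is large, each fixed polynomial in $\Lambda$ below is at most $Q$.

Condition (2.6) holds with $q=\Lambda$, and $\theta\le Q^{-30}$. By (3.1) and (4.1),
$$
\|G-\nabla F\|\le s/(16\Lambda).\tag{4.2}
$$

**Lemma 4.1 (Gaussian comparison).** Fix $y$ and $p$. Let $Z_p$ be a centered Gaussian vector with the covariance of $W_p(y)$, which is at least $p(1-p)s^2I/D$. For every $1$-Lipschitz function $\phi$,
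$$
|\mathbb E\phi(W_p(y))-\mathbb E\phi(Z_p)|\le Cs\,d^{1/3}n^{-1/6}\le Q^{-9}.
$$

*Proof.* We use Lindeberg's replacement method. Convolving $\phi$ with $\mathcal N(0,t^2I)$ changes it by at most $t\sqrt d$. Its third derivatives in unit directions become at most $C/t^2$. Replace the summands $\alpha(b_i-p)u_i$, one at a time, by Gaussians with the same first two moments. By Taylor's formula, the total error is at most
$$
Ct^{-2}\alpha^3\sum_i\|u_i\|^3\le Cs^3/(t^2\sqrt n).
$$
Take $t=s(nd)^{-1/6}$. ∎

**Lemma 4.2 (the smoothed gradient has the right curvature).** Let $H=\nabla^2F(y)$. For $x,x'$ in the closed ball $B(y,s)$,
$$
\|G(x)-G(x')-H(x-x')\|\le\frac{\|x-x'\|}{24\Lambda}+Q^{-8}.
$$

*Proof.* By (2.1), replacing $W(x)$ and $W(x')$ by $W(y)$ costs at most $2L\theta$. The contribution of $F$ then differs from $H(x-x')$ by at most $(s+\mathbb E\|W\|)\|x-x'\|\le\frac32s\|x-x'\|$.

In the contribution of $r$, replace $W_p(y)$ by $Z_p$. By Lemma 4.1, this costs at most $4LQ^{-9}$. Gaussian integration by parts and smoothness of $r$ show that the Hessian of $x\mapsto\mathbb E\,r(x-Z_p)$ has norm at most
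$$
\min\Big\{2L,\ \frac{2\nu D}{p(1-p)s^2}\Big\}.
$$
Use the first bound when $\min\{p,1-p\}\le s/(4L)$, and the second otherwise. The integral over $p$ is at most $s+4\nu Ds^{-2}\log(4L/s)$. Since $\log(4L/s)\le\Lambda$, this is at most $2s$ by (4.1). Finally, $\frac72s\le1/(24\Lambda)$ and $2L\theta+4LQ^{-9}\le Q^{-8}$. ∎

The next lemma adapts the coupling and localization arguments of Jin et al. [20] to steps with arbitrary small errors.

**Lemma 4.3 (one probe).** Let $\|\nabla F(y)\|\le1$. With probability at least $1-7Q^{-2}$ over step 2, both statements below hold whenever the blocks of the probe are accurate.

1. If the probe leaves the ball at $z_j$, then $F(z_j)\le F(y)-s^2/(64\Lambda)$.
2. If $\lambda_{\min}(\nabla^2F(y))<-1$, then the probe leaves the ball.

*Proof.* **Step 1: The starting point.** Put $\omega=Q^{-6}$. The indices used in step 2 form a Bernoulli($p_0$) subset, so we may write $\alpha S_m=W_{p_0}(y)$. By (2.3), $\mathbb E\|z_0-y+W_{p_0}\|\le8\theta$. Also $\mathbb E\|W_{p_0}\|^2\le p_0$. By Markov's inequality, with probability at least $1-5Q^{-2}$,
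$$
\|z_0-(y-W_{p_0})\|\le\omega/16,\qquad\|z_0-y\|\le Q^{-2}.\tag{4.3}
$$
On $B(y,s)$ we have $\|G\|+1\le3L$. An accurate block started in this ball therefore satisfies
$$
z_{j+1}=z_j-\tau\bar g_j,\qquad\|\bar g_j-G(z_j)\|\le Q^{-8}.\tag{4.4}
$$

**Step 2: Leaving the ball gives descent.** By (4.2) and (4.4), $\|\bar g_i-\nabla F(z_i)\|\le s/(8\Lambda)$ before the exit. Smoothness of $F$ gives
$$
F(z_{i+1})\le F(z_i)-\frac\tau2\|\bar g_i\|^2+\frac{\tau s^2}{64\Lambda^2}.
$$
At the exit, $\|z_j-z_0\|\ge s/2$ and $\tau j\le2\Lambda$. The Cauchy–Schwarz inequality gives $\sum_{i<j}\tau\|\bar g_i\|^2\ge s^2/(8\Lambda)$. Hence $F(z_j)\le F(z_0)-s^2/(32\Lambda)$. By (4.3), $F(z_0)-F(y)\le2Q^{-2}\le s^2/(64\Lambda)$. This proves the first statement.

**Step 3: The trapped set is thin.** Let $v$ be a unit eigenvector for $\lambda_{\min}(H)<-1$, and put
$$
A=\|I-\tau H\|=1+\tau|\lambda_{\min}(H)|.
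$$
Let $\mathcal S$ be the set of starting points of all sequences $z_0,\dots,z_M$ in $B(y,s)$ that satisfy (4.4) for some vectors $\bar g_j$. This set is compact and is determined by $y$. Write $\mathcal S^t$ for its closed $t$-neighborhood.

We claim that each line parallel to $v$ meets $\mathcal S^{\omega/8}$ in a set of diameter at most $\omega$. If not, two such sequences have differences $\zeta_j$ with $\|\zeta_0-tv\|\le\omega/4$ for some $t\ge\omega$. Lemma 4.2 and (4.4) give
$$
\|\zeta_{j+1}-(I-\tau H)\zeta_j\|\le\tau\Big(\frac{\|\zeta_j\|}{24\Lambda}+3Q^{-8}\Big).
$$
If $\|\zeta_i\|\le\frac32A^it$ for all $i<j$, then unrolling this recursion yields
$$
\|\zeta_j-A^jtv\|\le A^j\Big[\frac\omega4+2\Lambda\Big(\frac t{16\Lambda}+3Q^{-8}\Big)\Big]\le\frac{A^jt}2.
$$
By induction this holds for all $j\le M$. Thus $\|\zeta_M\|\ge e^{\Lambda/2}\omega/2=\sqrt Q/2>2s$, a contradiction.

**Step 4: The probe avoids the trapped set.** The covariance of $Z_{p_0}$ is at least $Q^{-8}I$. So $Z_{p_0}$ is the sum of an independent Gaussian vector and $Q^{-4}\mathcal N(0,1)\,v$. By Step 3,
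$$
\mathbb P[y-Z_{p_0}\in\mathcal S^{\omega/8}]\le\omega Q^4=Q^{-2}.
$$
Apply Lemma 4.1 to a $(16/\omega)$-Lipschitz function lying between the indicators of $\mathcal S^{\omega/16}$ and $\mathcal S^{\omega/8}$. This gives $\mathbb P[y-W_{p_0}\in\mathcal S^{\omega/16}]\le2Q^{-2}$. Outside this event, (4.3) implies $z_0\notin\mathcal S$, which proves the second statement. ∎

**Theorem 4.4 (second-order tolerance of RR).** Consider (P3) under Assumptions 1.1 and 1.2 and condition (4.1). With probability at least $1-\delta$, Algorithm 2 returns a solution after $O(\Lambda^5\sigma\Delta\sqrt{\rho n}\,\varepsilon^{-5/2})$ stochastic gradient evaluations.

*Proof.* We keep the normalized units. Call it a failure if a block is inaccurate or a probe falls outside the event of Lemma 4.3. Consider the run up to and including its first failure.

By Lemmas 3.2 and 4.3, $F$ decreases by at least $s^2/(64\Lambda)$ between consecutive probes. The number of probes is thus at most
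$$
P:=1+64\Lambda\Delta/s^2\le\delta Q^2/C_0.
$$
The same lemmas bound the number of blocks by $(7\Delta+3\Lambda P)/\tau$. This is at most $\delta Q^{13}/2$, because $1/\tau\le Q^{10}$.

Conditionally on the past, a block fails with probability at most $Q^{-13}$ and a probe with probability at most $7Q^{-2}$. So no failure occurs with probability at least $1-\delta$. In that case the algorithm stops, and the two lemmas show that its output solves (P3). The cost is $O((\Delta+\Lambda P)/\alpha)=O(\Lambda^5\sqrt n\,\sigma\Delta)$. Restoring the units gives the claim. ∎

## 5 Lower Bounds on the Tolerance

**The hard landscapes.** Let $e_0,\dots,e_d$ be the unit vertices of a regular simplex. They satisfy
$$
\sum_ke_k=0,\qquad\langle e_j,e_k\rangle=-\frac1d\quad(j\ne k),\qquad\frac1{d+1}\sum_ke_ke_k^\top=\frac Id.
$$
Given $f$, any $\sigma>0$, and any multiple $n$ of $d+1$, take as components the functions $f(x)-\sigma\langle e_k,x\rangle$, each repeated equally often. Assumption 1.2 then holds with $D=d$. The initial point is $x_0=2e_0$.

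Fix a smooth cutoff $\chi(x)=\chi_0(\|x\|^2)\in[0,1]$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$. For a unit vector $v$, define
$$
F_v(x)=\tfrac12\|x\|^2-\gamma\langle v,x\rangle^k\chi(x).
$$
For (P1) and (P2), take $k=1$ and a constant $\gamma\le1/4$ so small that $\frac12I\preceq\nabla^2F_v\preceq2I$. For (P3), take $k=2$ and $\gamma=1$. In both cases, the gradient and Hessian are Lipschitz with absolute constants $\ell_0$ and $\rho_0$.

There are absolute constants $\varepsilon_0,t_0\in(0,1)$ such that, at accuracy $\varepsilon_0$,
$$
\text{every solution }x\text{ has }\|x\|<1\text{ and }|\langle v,x\rangle|>t_0.\tag{5.1}
$$
For $k=1$, this follows from $\|\nabla F_v(x)\|\ge\frac12\|x-\gamma v\|$. For $k=2$, first note that $\nabla F_v(x)=x$ when $\|x\|\ge1$. If $|\langle v,x\rangle|\le t_0$ and $t_0$ is small, then $\|\nabla F_v(x)-x\|\le1/8$. Such a point has gradient norm at least $1/8$ when $\|x\|\ge1/4$, and Hessian $I-2vv^\top$ otherwise. This proves (5.1) once $\varepsilon_0<\min\{\gamma/4,1/8,1/\rho_0\}$.

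We prove both theorems in these units. To obtain general parameters, replace each function $\phi$ by $(\varepsilon/\varepsilon_0)R'\phi(x/R')$. Here $R'=(\ell_0/\varepsilon_0)R$ for (P1), and $R'=\sqrt{\rho_0/\varepsilon_0}\,R$ otherwise. All resulting instances have $\Delta=O(\varepsilon R)$.

We draw $v$ uniformly from the sphere and use the standard cap bound
$$
\mathbb P[|\langle v,x\rangle|>t]\le2e^{-dt^2/2}\qquad\text{for fixed }\|x\|\le1.\tag{5.2}
$$

### 5.1 General Algorithms

A *query* returns the values and gradients of all components at one point.

**Theorem 5.1 (limit for all algorithms).** Let $2\le N\le e^{cd}$, $\kappa\ge C\sqrt d$ and $\sigma>0$, and let $n$ be a multiple of $d+1$. Put $k=1$ for (P1) and (P2), and $k=2$ for (P3). There is a distribution over instances satisfying Assumptions 1.1 and 1.2, with $D=d$, $\Delta=O(\varepsilon R)$ and
$$
\nu\le C\varepsilon R\Big(\frac{\log N}d\Big)^{k/2},
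$$
on which every randomized algorithm making $N$ queries succeeds with probability at most $1/N$.

*Proof.* Let $t=\sqrt{2\log(2N(N+1))/d}$. For small $c$ we have $t\le t_0$. Fix a smooth $\chi_1:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Set
$$
f_v(x)=F_v(x)+\gamma\langle v,x\rangle^k\chi_1(\langle v,x\rangle/t)\chi(x).
$$
Then $|f_v-F_v|\le(2t)^k$, and $\nabla f_v$ is Lipschitz with constant $C/t\le C\sqrt d$. If $\|x\|\ge1$ or $|\langle v,x\rangle|\le t$, the value and gradient of $f_v$ at $x$ equal those of $\frac12\|x\|^2$.

Run the algorithm on $\frac12\|x\|^2$. Its $N$ queries and its output are independent of $v$. By (5.2), with probability at least $1-1/N$, all these points satisfy $\|x\|\ge1$ or $|\langle v,x\rangle|\le t$. On this event the run on $f_v$ is identical, and its output is not a solution by (5.1). ∎

Since $n$ and $\sigma$ are free, these instances can be placed in the regimes of Theorems 3.3 and 4.4, with all parameters polynomial in $d$. This proves the table in Section 1.1.

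### 5.2 Sampling With Replacement

By SGD we mean the iteration
$$
x_{t+1}=x_t-\frac{\alpha_t}{B_t}\sum_{l=1}^{B_t}\nabla f_{i_{t,l}}(x_t),
$$
with independent uniform indices. Before each batch is drawn, the step size $\alpha_t\in[0,1/L]$ and batch size $B_t\ge1$ are chosen by any randomized rule based on the indices, values and gradients seen so far. The output may be any function of these observations, such as an average of the iterates.

**Theorem 5.2 (limit for SGD).** Consider (P1). Let $0<\nu\le c\varepsilon^2/\ell$, $\kappa\ge C\varepsilon^2/(\ell\nu)$ and $\sigma>0$, and let $n$ be a multiple of $d+1$. There is a distribution over instances satisfying Assumptions 1.1 and 1.2, with $D=d$, $\Delta=O(\varepsilon R)$ and strongly convex $F$, on which SGD with at most $N\ge1$ stochastic gradients succeeds with probability at most
$$
CdN\exp\big(-c\sqrt{d\ell\nu/\varepsilon^2}\big).
$$

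*Proof.* **Step 1: A thin flat shell.** In normalized units, take $w=\nu/3\le1/4$. Let $\psi$ equal $1$ on $[1,1+w]$, vanish outside $[1-w,1+2w]$, and be linear on the two remaining intervals. Define $\varphi(0)=0$ and $\varphi'(t)=t(1-\psi(t))$, and set
$$
f_v(x)=\varphi(\|x\|)-\gamma\langle v,x\rangle\chi(x).
$$
Then $|f_v-F_v|\le3w$. Both $\varphi'$ and $\nabla f_v$ are $(3/w)$-Lipschitz, and our condition on $\kappa$ gives $L\ge3/w$.

Run SGD on $\varphi(\|x\|)$, which does not involve $v$. As long as the iterates have norm at least $1$, this is also the run on $f_v$. Its output is independent of $v$. By (5.1) and (5.2), it is a solution with probability at most $2e^{-dt_0^2/2}$. It remains to bound the probability of entering the open unit ball.

Split each step into a *rescaling* $x\mapsto(1-\alpha_t(1-\psi(\|x\|)))x$, followed by $B_t$ *kicks* $x\mapsto x+(\alpha_t\sigma/B_t)e_k$ with $k$ uniform. A rescaling preserves the direction of $x$ and fixes the shell $1\le\|x\|\le1+w$. It also preserves the region $\|x\|\ge1+w$, because the induced map on radii is nondecreasing and fixes $1+w$.

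**Step 2: A potential.** We may assume $\sqrt{wd}\ge64$, since otherwise the claim is trivial. Set
$$
\beta^2=\sqrt{w/d},\qquad m_1=\frac1{80\beta^2},\qquad m_2=\frac{\beta^2d}{64}.
$$
Then $1\le m_2\le m_1/2$. Write $z_j=\langle x,e_j\rangle/\|x\|$, and call $x$ *regular* if $\|x\|\ge1$ and $z_j\ge-\beta$ for all $j$. Define
$$
\Phi(x)=\max\Big\{1,\frac{1+w}{\|x\|}\Big\}^{2m_1}+\sum_{j=0}^d\max\Big\{1,\frac{-2z_j}\beta\Big\}^{2m_2}.
$$
We have $\Phi(x_0)=d+2$. Rescaling a regular point keeps it regular and leaves $\Phi$ unchanged. At an irregular point, $\Phi\ge e^{\sqrt{wd}/80}$.

**Step 3: Two moment bounds.** Consider a kick of size $b\|x\|$ from a regular point. It multiplies $\|x\|^2$ by $1+X$, where $X=2bz_k+b^2\ge-\beta^2$. Fix $j$, and put
$$
\zeta=\max\{-z_j,\beta/2\},\qquad Y=(1-b\langle e_j,e_k\rangle/\zeta)_+.
$$
After the kick, $-z_j$ is at most $\zeta Y/\sqrt{1+X}$. We claim that
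$$
\mathbb E(1+X)^{-m_1}\le1,\qquad\mathbb E\big[Y^{2m_2}(1+X)^{-m_2}\big]\le1.\tag{5.3}
$$

If $b\ge4\beta$, then $1+X\ge1+b^2/2$. Also $Y^2\le(1+2b/(\beta d))^2\le1+b^2/2$, because $\beta^2d\ge64$. So both bounds hold pointwise.

Now let $b<4\beta$. The simplex identities give $\mathbb EX=b^2$ and $\mathbb EX^2=4b^2/d+b^4\le20\beta^2b^2$. For $1\le m\le m_1$ we have $(1-\beta^2)^{-m-2}\le2$, so Taylor's formula gives
$$
\mathbb E(1+X)^{-m}\le1-m\,\mathbb EX+2m^2\,\mathbb EX^2\le e^{-mb^2/2}.\tag{5.4}
$$
This proves the first bound.

For the second, let $V=-4m_2b\langle e_j,e_k\rangle/\zeta$. Then $\mathbb EV=0$ and $V\le32m_2/d\le1$. Therefore
$$
\mathbb EY^{4m_2}\le\mathbb Ee^V\le1+\mathbb EV^2\le1+\frac{64m_2^2b^2}{\beta^2d}\le e^{m_2b^2}.
$$
The Cauchy–Schwarz inequality and (5.4) with $m=2m_2$ complete the proof of (5.3).

**Step 4: Conclusion.** Use $\max\{1,t\}\le1+t$ for $t\ge0$ in each of the $d+2$ terms of $\Phi$. By (5.3), a kick from a regular point increases $\Phi$ by at most $d+2$ in expectation. Stop the process at its first irregular point or after $N$ kicks. By Markov's inequality, an irregular point is reached with probability at most
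$$
(d+2)(N+1)e^{-\sqrt{wd}/80}.
$$
In the original units, $w$ is a constant multiple of $\ell\nu/\varepsilon^2$, which gives the theorem. ∎

For example, take $\nu=c\varepsilon^2/(\ell\sqrt d)$, $\kappa=\Theta(\sqrt d)$, $n=\Theta(d^2)$ and $\sigma=\tilde\Theta(d^{5/2})\varepsilon$, with constants as required above. RR solves these instances with $\tilde O(d^{7/2})$ gradients. SGD needs $\exp(\Omega(d^{1/4}))$ gradients to succeed with constant probability.

## 6 Conclusion and Discussions

Under nearly isotropic noise and in the noise-dominated regime, RR has the best tolerance possible with polynomially many queries, up to logarithmic factors. A test on its own displacement certifies the returned point. For first-order stationarity, with-replacement SGD with step sizes up to $1/L$ falls short by a factor of at least $\sqrt d$, up to logarithms.

The results have three limitations.

- **The regime is restrictive**, especially in Theorem 4.4. We have not determined the weakest conditions on $n$ and $\sigma$. Since $\varepsilon$ lies below $\sigma/\sqrt n$, the function $F$ is best read as a coarse version of the training loss, and we claim no generalization bound.
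- **Assumption 1.2 forces $n>d$.** Overparameterized problems would need a notion of roughness adapted to the range of the noise covariance.
- **Theorem 5.2 concerns the SGD update.** It does not cover momentum, step sizes above $1/L$, or restarts from averaged points.

It would be interesting to find the tolerance of RR when $\varepsilon$ is close to $\sigma/\sqrt n$, where our condition $\alpha nL\ll1$ no longer holds.
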